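# The Length of a Reference by Description in Correlated Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties hold noisy copies of a graph and share names for few or none of its nodes. How long must a message be to tell one of them which node the other has in mind? We answer this for dense random graphs on $N$ nodes, whose pairs of edge labels are i.i.d. over fixed finite alphabets with maximal correlation $0<\rho<1$. With no shared names, the shortest one-way description has
$$\ln N\cdot\exp\Big(2\sqrt{\ln(1/\rho^2)\,\ln\ln N}\Big)$$
bits, up to a factor polynomial in $\ln\ln N$. The lower bound holds for every encoder and decoder. We obtain the corresponding formula for $W$ references and $m$ shared names, for all $m,W\le N^{1/4}$. It shows that $O(\log N)$ bits per reference suffice exactly when $m+W\ge(\log N)^{\Omega(1)}$. We also show that interaction cannot reduce the constant $2$ below $\sqrt2$, and that $(\log N)^{1+\varepsilon}$ bits suffice for polynomial-time programs.

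## 1 Introduction

Suppose two libraries have independently catalogued the same authors and the relations between them. Each uses its own record numbers, and each has made mistakes. One library wants to ask the other about a particular author. Her record number is useless for this, so it must describe her by her relations to other people. Those people may have no agreed identifiers either.

Guha and Gupta [8] called this *Reference by Description*. They asked how large a description must be, how much the parties must share, whether communication can start without a common vocabulary, and what computation it takes. Their descriptions are subgraphs. For a randomly chosen node and no shared names, they estimate a cost of order $\log^2N$ bits, with decoding by subgraph isomorphism. A shared identifier would cost $\log_2N$ bits.

A subgraph is only one way to describe a node. The information-theoretic question is what the *best possible* description costs. In particular, can shared knowledge replace shared names at a constant overhead?

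We settle this question for dense random graphs with independent noise. The overhead is unbounded, but it grows more slowly than any power of $\log N$. One formula gives its size and its dependence on the noise, the number of shared names and the number of references. The main work is the lower bound, which rests on a new Fourier inequality for functions of unlabelled graphs.

## 2 Background

The model comes from [7, 8]. When the two copies are identical, canonical labelling of random graphs [2] removes the overhead. Logarithmic identifiers can even be computed locally [16]. These labellings use exact features of the graph and are not designed to withstand noise.

Graph matching studies noisy copies, but gives both graphs to one algorithm. Barak et al. [3] match nodes using subgraphs. Mao, Wu, Xu and Yu [13] use signed subgraph counts evaluated by colour coding [1]. Ding and Li [6] match dense graphs in polynomial time at every constant correlation, starting from a few guessed seeds. Closest to our construction, Huang, Jiao, Li and Li [10] match geometric graphs using polylogarithmically many counts of paths attached to guessed seeds. We borrow signed counts, guessed seeds and colour coding from this literature. These papers do not determine how much of one graph must be communicated.

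Communication bounds for correlated sources, such as [9], assume that the coordinates of the two sources are already aligned. Here the lack of alignment is what makes the problem hard. We know of no published superlogarithmic lower bound for it.

Our lower bound uses two older ideas. Signed counts of fixed connected graphs behave like independent Gaussians [11]. Symmetry pushes Fourier weight to high degrees, as shown by Bourgain and Kalai [4] and sharpened in [12]; see also the recent proof of the Friedgut–Kalai conjecture [15]. We need to control superpolynomially many symmetric functions at once, at degrees beyond $\log N$, where the Gaussian picture fails. Lemmas 2, 4 and 5 do this. Lemma 3 is a form of the randomization used for U-statistics [5].

## 3 Communication model

We use the following version of the model of [8].

1. There are $N$ nodes. Each unordered pair $e$ of nodes has a label $X_e$ in the sender's graph and a label $Y_e$ in the receiver's. The pairs $(X_e,Y_e)$ are independent, with a fixed law $P$ on finite alphabets. "No edge" may be one of the labels.
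2. There are $m$ nodes with shared, unambiguous names. Each party sees the other nodes under its own private, uniformly random numbering.
3. The sender is given $W$ distinct, uniformly random unnamed nodes, the *targets*. Throughout, $0\le m\le N^{1/4}$ and $1\le W\le N^{1/4}$.
4. A *description* is an $L$-bit message computed from the sender's graph and targets. The receiver uses it and his own graph to guess each target. Shared and private randomness and unlimited computation are allowed.
5. The *accuracy* is the expected fraction of correct guesses.

Let $L^*$ be the least $L$ for which accuracy $1/2$ is attainable.

## 4 Quantifying Sharing

### 4.1 Shared Domain Knowledge

The *maximal correlation* of $P$ is
$$\rho=\max \mathbb E[f(X_e)g(Y_e)],$$
taken over functions $f,g$ of mean zero and variance one. We assume $0<\rho<1$ and write
$$\gamma=\ln(1/\rho^2),\qquad \ell=\ln\ln N .$$
For correlated Erdős–Rényi graphs, $\rho$ is the absolute value of the usual edge correlation.

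If $\rho=0$, the graphs are independent. If $\rho=1$, the parties can compute a common nonconstant function of each label [17]. They then share a random graph exactly, and canonical labelling gives references of $\lceil\log_2N\rceil$ bits. Our formula depends on $P$ only through $\rho$, which takes the place of the mutual information used in [7].

### 4.2 Shared Language

For $\beta>0$ define
$$\Phi_\beta=\min_{a\ge0}\left\{a+\frac{\beta\ell}{\ln(m+1+We^a)}\right\},\qquad \Phi=\Phi_\gamma. \tag{1}$$
Taking $a=\sqrt{\beta\ell}$ shows that $\Phi_\beta\le2\sqrt{\beta\ell}$.

Here is the intuition for (1). Suppose the parties have a vocabulary of $t$ nodes. A target has about $t^{k-1}$ signed counts of common neighbours with $k-1$ of these nodes. Each count has correlation $\rho^k$ across the two graphs, so about $\rho^{-2k}\ln N$ of them identify the target. Enough counts exist once $k\approx\ell/\ln t$.

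The sender can enlarge the vocabulary by describing $We^a$ nodes instead of $W$. She then pays for more references, but each is cheaper. Equation (1) balances the two effects.

## 5 Description size for unambiguous reference

**Problem Statement.** Fix $P$ with $0<\rho<1$. We want $L^*$ as $N\to\infty$, uniformly in $m$ and $W$.

**Theorem 1.**
$$L^*=(2+\Phi)^{O(1)}\,e^{\Phi}\,W\ln N, \tag{2}$$
*where the exponent $O(1)$ may have either sign and is bounded in terms of $P$. More precisely, there are constants $C$ and $\Phi_0$, depending only on $P$, with the following properties.*

*(a) Descriptions of at most $(2+\Phi)^Ce^\Phi W\ln N$ bits can attain accuracy $1-o(1)$.*

*(b) If $\Phi\ge\Phi_0$, descriptions of at most $\Phi^{-70}e^\Phi W\ln N$ bits have accuracy at most $4/\Phi+N^{-1/5}$.*

All proofs are in the appendices. We now discuss particular situations.

### 5.1 Purely Structural Descriptions

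For $m=0$ and $W=1$ we have $\Phi=2\sqrt{\gamma\ell}+O(1)$, so
$$L^*=\ell^{O(1)}\,e^{2\sqrt{\gamma\ell}}\,\ln N .$$
The parties can therefore start without any shared names, at a cost far below $\log^2N$. However, any fixed noise with $\rho<1$ forces an unbounded overhead.

### 5.2 Minimum Sharing Required

For $W=1$,
$$\Phi=\min\Big\{2\sqrt{\gamma\ell},\ \frac{\gamma\ell}{\ln(m+2)}\Big\}+O(1).$$
Thus the first $e^{\sqrt{\gamma\ell}/2}$ shared names save at most a factor polynomial in $\ell$. For general $W$, the quantity $\Phi$ is bounded exactly when $m+W\ge(\log N)^{\Omega(1)}$. This condition is necessary and sufficient for $O(\log N)$ bits per reference.

### 5.3 Self Describing Messages

For $m=0$ and $W\le e^{\sqrt{\gamma\ell}}$ we have $\Phi=2\sqrt{\gamma\ell}-\ln W+O(1)$. Up to a factor polynomial in $\ell$, referring to $e^{\sqrt{\gamma\ell}}$ nodes costs the same as referring to one.

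### 5.4 Conversation

Now let the parties exchange $L$ bits in total, in any number of rounds, before the receiver guesses.

**Theorem 2.** *Theorem 1(b) holds for interactive protocols with $\Phi_{\gamma/2}$ in place of $\Phi$.*

For one target and no names, a conversation therefore needs $\ell^{-O(1)}e^{\sqrt{2\gamma\ell}}\ln N$ bits. The condition for constant overhead in Section 5.2 is unchanged.

### 5.5 Limiting Computation

The descriptions of Theorem 1(a) may need superpolynomial time to decode. Slightly longer ones do not.

**Theorem 3.** *Let $m=0$, $W=1$ and fix $\varepsilon>0$. There are descriptions of $O((\ln N)^{1+\varepsilon})$ bits with accuracy $1-o(1)$ whose randomized encoder and decoder use $N^{O(1)}$ arithmetic operations. The implied constants depend on $P$ and $\varepsilon$.*

### 5.6 Non-identifying descriptions

The size condition for anonymity in [8] is necessary but not sufficient. In our model there is a sufficient one, for a single message about a random target.

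**Theorem 4.** *Let $W=1$, and assume the hypotheses of Theorem 1(b). Any list of $n$ nodes produced by the receiver contains the target with probability at most $(2n/N)^{1/2}N^{1/\Phi}$.*

With no shared names, such a message hides its subject among $N^{1-o(1)}$ nodes, however it was computed from the sender's graph.

## 6 Conclusion

In dense random graphs with independent noise, shared knowledge can replace shared names at the price given by (2). Several questions remain open.

- We do not know whether conversation helps. For one target and no names, the coefficient of $\sqrt{\gamma\ell}$ lies between $\sqrt2$ and $2$.
- We have not shown that the length in (2) is attainable in polynomial time.
- Our constants depend on $P$. Sparse graphs, dependent edges and ambiguous names need further work.

## Appendices

**Appendix A** fixes notation. **Appendix B** constructs descriptions, proving Theorems 1(a) and 3. **Appendix C** proves the lower bounds.

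## A Preliminaries

We take $N$ large and identify the nodes with $[N]$ for the analysis. Constants depend only on $P$, and on $\beta$ or $\varepsilon$ where these occur.

Let $\chi_0=1,\chi_1,\dots,\chi_b$ be an orthonormal basis for functions of one label $X_e$. Let $f,g$ attain the maximal correlation. Let $\kappa\ge1$ bound all these functions in absolute value.

A *pattern* $H$ is a set of edges, each with a colour in $\{1,\dots,b\}$. Write $V(H)$ for its set of endpoints, and put $\chi_H=\prod_{e\in H}\chi_{\mathrm{colour}(e)}(X_e)$. These functions form an orthonormal basis, so we can write $F=\sum_H\hat F(H)\chi_H$. The *degree* of $\chi_H$ is the number of edges of $H$, and $F^{=d}$ is the part of $F$ of degree $d$.

We use two standard forms of hypercontractivity [14, Chapters 9 and 10].

**(H1)** If $F$ has degree at most $d$, then $\|F\|_4\le C^d\|F\|_2$.

**(H2)** Let $\xi_i$ be independent, with mean zero and $|\xi_i|\le M$, where $M\ge1$. A multilinear polynomial in them of degree at most $t$, with coefficient vector $\mathbf c$, has $q$-norm at most $(M^2q)^{t/2}\|\mathbf c\|_2$ for $q\ge2$.

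For uniform signs $\epsilon_i$, (H2) is Bonami's inequality. The general case follows from Jensen's inequality, after coupling so that $\xi_i=\mathbb E[M\epsilon_i\mid\xi]$.

A function is *$S$-symmetric* if it is invariant under all node permutations that fix $S$ pointwise. Suppose $F$ is $S$-symmetric of degree at most $d$, with $|S|\le N/2$. Averaging over all sets $U$ of a given size outside $S$ gives, for each such $U$,
$$\sum_{H:\,U\subseteq V(H)}\hat F(H)^2\le(4d/N)^{|U|}\|F\|_2^2. \tag{3}$$

## B Constructing Descriptions

### B.1 Signatures

Let $D$ be a tuple of distinct *descriptor nodes*. A *probe* is a graph with $k\ge2$ edges, on vertices $0,1,\dots,j$ together with one slot for each entry of $D$. We require that:

- the only neighbour of $0$ is $1$;
- the vertices $1,\dots,j$ induce a connected graph;
- no edge joins two slots.

An isomorphism of probes may permute only $2,\dots,j$. For a probe $H$, a node $v$ and a *pool* of other nodes, define
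$$\varphi_H(v,D)=\big(\operatorname{aut}(H)N^j\big)^{-1/2}\sum_\iota\prod_{e\in H}f(X_{\iota(e)}).$$
Here $\iota$ sends $0$ to $v$, sends the slots to $D$, and sends $1,\dots,j$ injectively into the pool. Define $\varphi'_H$ in the same way from $g$ and $Y$. A family of $r$ probes gives *signatures* $\varphi,\varphi'\in\mathbb R^r$.

**Lemma 1.** *There is a constant $C_1$ with the following property. Let $j,k=O(\ell)$ and $s,|D|\le N^{1/3}$. Suppose there are $r=\lceil C_1\rho^{-2k}\ln N\rceil$ pairwise non-isomorphic probes with these parameters, and that one of the following holds:*

*(i) $j=1$ and $D$ consists of named nodes;*

*(ii) $j=1$, $D$ consists of unnamed nodes chosen by the sender, and $|D|\le s/\ell$;*

*(iii) $D$ is empty and $s=1$.*

*Then $s$ random targets can be described in $O(sr)$ bits so that each is decoded correctly with probability $1-o(1)$.*

*Proof.* Note that $r$, $\rho^{-k}$, $\kappa^k$ and $j^j$ are all $N^{o(1)}$.

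**The scheme.** Let the targets be $v_1,\dots,v_s$. In case (ii), the sender picks $D$ at random among the other unnamed nodes. Her pool consists of all nodes outside the targets and $D$.

She rounds each coordinate of $\varphi(v_i,D)$ to a neighbouring integer, independently and without bias, obtaining $z_i$. She sends $z_i$ if $\|z_i\|_1\le3r$, and the zero vector otherwise. This takes $O(sr)$ bits.

A *candidate* is a tuple $(v'_1,\dots,v'_s,D')$ of distinct nodes, with $D'=D$ in case (i). The receiver computes $\varphi'(v'_i,D')$ using the pool of all nodes outside $v'_i$ and $D'$. Position $i$ *passes* if
$$\|\varphi'(v_i',D')\|^2\le2r\quad\text{and}\quad\langle z_i,\varphi'(v_i',D')\rangle\ge\rho^kr/2,$$
where a zero vector never passes. He outputs a candidate with the most passes, breaking ties uniformly.

**Changing the pool.** Let $\tilde\varphi'$ be the receiver's signature with the true targets and $D$ removed from the pool. With high probability, every coordinate of every $\varphi'-\tilde\varphi'$ is at most $N^{-1/8}$ in absolute value.

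For $j=1$ the difference is always at most $(s+|D|)\kappa^k/\sqrt N$. In case (iii) it has variance $O(j/N)$, and so fourth moment $N^{-2+o(1)}$ by (H1). Markov's inequality and a union bound over the $Nr$ coordinates prove the claim.

**Orthogonality.** Write $\varphi(v_i,D)=Mx_i$ and $\tilde\varphi'(v_i,D)=M'x_i'$. Here $x_i=(f(X_{v_iw}))_w$ and $x_i'=(g(Y_{v_iw}))_w$, with $w$ ranging over the sender's pool. The matrices $M,M'$ depend only on edges that avoid the targets.

The expectations of $MM^{\top}$, $M'M'^{\top}$ and $MM'^{\top}$ are $I$, $I$ and $\rho^{k-1}I$, each multiplied by $1-O(jN^{-2/3})$.

The variance of an entry is at most $N^{-2j}$ times a sum of absolute covariances. These are indexed by four injections of $\{1,\dots,j\}$, with $\iota_1(1)=\iota_2(1)$ and $\iota_3(1)=\iota_4(1)$. We claim that a quadruple using at least $2j$ nodes has zero covariance.

Indeed, if its joint moment or the product of its two means is nonzero, every node used is covered at least twice, and hence exactly twice. Every edge must also be covered twice. Connectivity then forces $\iota_1,\iota_2$ to have one common image and $\iota_3,\iota_4$ to have a disjoint one. The two factors are therefore independent.

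There are at most $(4j)^{4j}N^{2j-1}$ other quadruples, each contributing at most $2\kappa^{4k}$. So each variance is $N^{-1+o(1)}$. With high probability, all entries of the three matrices are within $N^{-1/4}$ of those of $I$, $I$ and $\rho^{k-1}I$. Call this event $\mathcal E$.

**The true candidate.** Condition on $M,M'$ satisfying $\mathcal E$. A bilinear form in independent, bounded, centred pairs has variance at most a constant times the squared Frobenius norm of its matrix. Hence $\langle Mx_i,M'x'_i\rangle$, $\|Mx_i\|^2$ and $\|M'x_i'\|^2$ have variances $O(r)$. Their means are asymptotic to $\rho^kr$, $r$ and $r$.

Rounding adds $O(r)$ to the first variance. Since $\rho^{2k}r\to\infty$, each position passes with probability $1-o(1)$. The true candidate thus has $(1-o(1))s$ passes with high probability.

**False candidates.** Suppose a candidate has more than $2s/\ell$ passing positions with $v_i'\ne v_i$. Discard those with $v_i\in D'$, of which there are at most $s/\ell$. On the rest, the relation $v'_i=v_{i'}$ forms disjoint paths and cycles without loops. We can therefore keep a set $I$ of $n_0=\lceil s/(3\ell)\rceil$ positions such that no $v_i$ with $i\in I$ occurs in $D'$ or in $(v_{i'}')_{i'\in I}$.

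Fix $I$, $(v_i')_{i\in I}$ and $D'$. There are at most $N^{5n_0}$ choices. Condition on both labels of every edge avoiding $\{v_i:i\in I\}$. This determines $\mathcal E$, $M$ and the vectors $y_i=\tilde\varphi'(v'_i,D')$ for $i\in I$. The vectors $z_i$, $i\in I$, remain independent.

Given the estimate on changing the pool, passing requires $\|y_i\|\le2\sqrt r$ and $\langle z_i,y_i\rangle\ge\rho^kr/3$. Now
$$\langle z_i,y_i\rangle=\langle x_i,M^{\top}y_i\rangle+\langle z_i-Mx_i,y_i\rangle .$$
On $\mathcal E$, apply Hoeffding's inequality to each term. The probability of the required event is at most $2e^{-c\rho^{2k}r}$, which is at most $N^{-6}$ for large $C_1$. A union bound excludes all such candidates, except with probability $N^{-n_0}$.

The output therefore has $(1-o(1))s$ correct positions with high probability. The scheme treats the positions symmetrically, so each is correct with probability $1-o(1)$. ∎

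The proof is unaffected if either party computes signatures with an error of at most $N^{-1/8}$ per coordinate.

### B.2 Proof of Theorem 1(a)

Let $a$ attain the minimum in (1), and put $\mu=\ln(m+1+We^a)$. Then
$$\mu\ge\gamma\ell/\Phi\ge\sqrt{\gamma\ell}/2.$$
The sender adds random targets until there are $s=\lceil We^a\rceil$. If $m\ge s$, she uses all the named nodes as descriptors. Otherwise she uses $\lfloor s/\ell\rfloor$ unnamed ones. In both cases $\ln|D|\ge\mu-2\ln\ell$.

Take $j=1$, so that a probe is a choice of $k-1$ slots. Set
$$k=\lceil\ell/\mu+C_2\ln(2+\Phi)\rceil=O(\sqrt\ell).$$
Then
$$\ln\binom{|D|}{k-1}\ge(k-1)(\mu-3\ln\ell)\ge\ell+\big(C_2\ln(2+\Phi)-1\big)\mu-3k\ln\ell .$$

The function $x^2/\ln(2+x)$ is increasing and $\Phi\le2\sqrt{\gamma\ell}$. Hence $\Phi^2\ln\ell=O(\ell\ln(2+\Phi))$, and so $\Phi\ln\ell=O(\mu\ln(2+\Phi))$. Also $\ell/\mu\le\Phi/\gamma$ and $\ln^2\ell=o(\mu)$. For a large constant $C_2$, the last display is therefore at least $\ell+k\ln\ell\ge\ln r$.

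Lemma 1 applies and gives a length of
$$O(se^{\gamma k}\ln N)\le(2+\Phi)^{C}\,We^{a+\gamma\ell/\mu}\ln N. \qquad ∎$$

### B.3 Proof of Theorem 3

Choose a constant $t$ with $(t!)^{1/(2t+1)}\ge3e^{2\gamma(2+\varepsilon)/\varepsilon}$. Let $j$ be the least multiple of $2t+1$ exceeding $\varepsilon\ell/(2\gamma)$.

Start with the path $0,1,\dots,j$. Split $1,\dots,j$ into consecutive blocks of size $2t+1$. In each block, add a perfect matching between its first $t$ and last $t$ vertices. This gives $(t!)^{j/(2t+1)}$ probes, all with the same number $k\le2j$ of edges and with maximum degree three.

An isomorphism from one of these probes onto $H$ is determined by a Hamiltonian path of $H$ starting at $0$. There are at most $3^j$ such paths. So there are at least $(\ln N)^{2+\varepsilon}$ isomorphism classes, whereas $r=O((\ln N)^{1+\varepsilon})$. Lemma 1(iii) applies. Listing the paths also finds the classes and automorphism counts in polylogarithmic time.

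To evaluate a signature coordinate, colour the nodes randomly with $j$ colours. Keep only the injections that use every colour, and multiply by $j^j/j!\le e^j$. This estimator is unbiased. It can be computed in $2^jN^{2t+O(1)}$ operations by dynamic programming along the path, remembering the colours used and the images of the last $2t$ vertices.

Expand the estimator in the orthonormal products of edge variables. Each coefficient lies between $0$ and $e^j$ times the exact one, so its mean square is at most $e^{2j}$. After averaging $N^3$ independent colourings, all $O(Nr)$ coordinates are accurate to $N^{-1/2}$ with high probability. The receiver has only $N$ candidates to test. ∎

## C Derivation of the Lower Bounds

A description is a symmetric function of the sender's graph. We show that a short one carries little Fourier weight that survives the noise.

### C.1 Hypercontractivity Under Symmetry

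Let $S$ be a set of nodes. Link two edges of a pattern $H$ if they share an endpoint outside $S$. The resulting connected classes are the *$S$-pieces* of $H$, and $c(H,S)$ is their number. An edge inside $S$ is a piece by itself. Enlarging $S$ can only split pieces.

The next lemma says that, for symmetric functions, the number of pieces can replace the degree. Put $K=4b\kappa^2$.

**Lemma 2.** *Let $F$ be $S$-symmetric of degree at most $d$, with $|S|\le N/2$. Suppose that whenever $\hat F(B)\neq0$,*
$$c(B,S\cup Q)\le c_0+\tau|Q|\quad\text{for all sets }Q .$$
*If $q\ge4$ is even and $4dq^2(Kq)^\tau\le N^{1/3}$, then $\|F\|_q\le2(Kq)^{c_0/2}\|F\|_2$.*

*Proof.* Expand $\mathbb EF^q$ over tuples $(B_1,\dots,B_q)$. A term vanishes unless every edge used occurs at least twice. For a nonzero term, let $Q$ be the set of nodes outside $S$ that lie in at least three of the $V(B_i)$. Put $Q_i=Q\cap V(B_i)$.

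Any node used outside $S\cup Q$ lies in exactly two of the patterns. These two have the same edges at that node, with the same colours. By connectivity, each $(S\cup Q)$-piece containing such a node occurs identically in exactly two patterns, and contributes $1$ to the expectation. Every other piece is a single edge inside $S\cup Q$, and that edge occurs at least twice. Hence
$$\Big|\mathbb E\prod_i\chi_{B_i}\Big|\le\prod_i\kappa^{c(B_i,S\cup Q)} .$$

Fix $(Q_1,\dots,Q_q)$, and hence their union $Q$. Introduce an independent variable $\xi_p$ for each possible $(S\cup Q)$-piece $p$, ignoring colour when $p$ is an edge inside $S\cup Q$. Let $\xi_p$ equal $2$ with probability $1/3$ and $-1$ otherwise. It has mean zero, and all its higher moments are at least $1$. Define
$$F_i=\sum_{B:\,V(B)\cap Q=Q_i}|\hat F(B)|\,\kappa^{c(B,S\cup Q)}\prod_{p\text{ a piece of }B}\xi_p .$$
The terms of $\mathbb EF^q$ belonging to $(Q_1,\dots,Q_q)$ have total absolute value at most $\mathbb E\prod_iF_i\le\prod_i\|F_i\|_q$.

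The polynomial $F_i$ is multilinear, of degree at most $c_i=c_0+\tau|Q_i|$. At most $b^{c_i}$ patterns give the same monomial. By Cauchy–Schwarz, (H2) and (3),
$$\|F_i\|_q\le(Kq)^{c_0/2}\,\theta^{|Q_i|}\,\|F\|_2,\qquad\text{where }\theta=(Kq)^{\tau/2}(4d/N)^{1/2}.$$
By hypothesis $q\theta\le N^{-1/3}$. Each node lies in none of the $Q_i$ or in at least three, so
$$\sum_{(Q_1,\dots,Q_q)}\theta^{\sum_i|Q_i|}\le\Big(1+\sum_{i\ge3}\binom qi\theta^i\Big)^N\le e .$$
Taking $q$-th roots finishes the proof. ∎

### C.2 Summing Over Nodes

A pattern may violate the hypothesis of Lemma 2 because removing a few *hubs* breaks it into many pieces. We will hold the hubs fixed. The triangle inequality would lose a power of $N$ for each hub. The next lemma loses only a polylogarithmic factor in our application.

Let $E_x$ average over all edges at the node $x$, and put $\Delta_S=\prod_{x\in S}(I-E_x)$. Thus $\Delta_S$ keeps exactly the patterns with $S\subseteq V(H)$. Given a set $R$ and $0<\delta<1$, define the linear map $\Lambda$ by
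$$\Lambda\chi_H=(1-\delta)^{|V(H)\setminus R|}\chi_H.$$

**Lemma 3.** *Let $|Z|\le e^L$ with $L\ge1$. Let $F_{z,S}$ be arbitrary functions of $X$, indexed by $z\in Z$ and by the $t$-element sets $S\subseteq[N]\setminus R$. Then*
$$\mathbb E\max_z\Big(\Lambda\sum_S\Delta_SF_{z,S}\Big)^2\le e\,(2L/\delta^2)^t\;\mathbb E\max_z\sum_SF_{z,S}^2 .$$

*Proof.* Put each node outside $R$ into a set $\Omega$ independently with probability $\delta$. Obtain $X'$ from $X$ by resampling every edge that meets $\Omega$. Then $X'$ has the law of $X$ and is independent of $\Omega$.

Let $\eta_x=1-\mathbf 1_{x\in\Omega}/\delta$ and $\eta_S=\prod_{x\in S}\eta_x$. The $\eta_x$ have mean zero, so
$$\mathbb E[\eta_S\chi_H(X')\mid X]=\chi_H(X)\,\mathbb E\big[\eta_S\mathbf 1_{\Omega\cap V(H)=\emptyset}\big]=\Lambda\Delta_S\chi_H(X).$$
By Jensen's inequality, the left side of the lemma is at most $\mathbb E\max_z(\sum_S\eta_SF_{z,S}(X'))^2$.

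Condition on $X'$, and bound the maximum over $z$ by the $2L$-norm over $z$. Then (H2), with $M=1/\delta$ and $q=2L$, gives the result, since $|Z|^{1/L}\le e$. ∎

### C.3 A Maximal Inequality

**Lemma 4.** *Let $|R|\le N/4$, $1\le d,L\le\ln^2N$ and $k\ge2$. Let $q$ be even with $4\le q\le\ln^2N$. Let $G_z$, $z\in Z$, be at most $e^L$ functions that are $R$-symmetric, homogeneous of degree $d$, and of $2$-norm at most one. Then*
$$\ln\mathbb E\max_zG_z^2\le\frac{2L+Cd}q+\frac dk\ln(Kq)+\frac{Cd\ell^3}{\ln N}+C\ell J,$$
*where $J=\big(2bk\,(|R|+k+d\ell^2/\ln N)\big)^k$.*

*Proof.* **Step 1: hubs and classes.** Put $\tau=\ln N/\ell^2$. A *hub tuple* of $H$ is an ordering of a set $T\subseteq V(H)\setminus R$ that maximizes $c(H,R\cup T)-\tau|T|$. Comparison with the empty set gives $|T|\le d/\tau$.

Divide each coefficient $\hat G_z(H)$ equally among the hub tuples of $H$. This gives
$$G_z=\sum_{H,T}a_z(H,T)\chi_H,\qquad\sum_{H,T} a_z(H,T)^2\le1,$$
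where $a_z$ is invariant under permutations fixing $R$ pointwise.

Call an $(R\cup T)$-piece *small* if it has fewer than $k$ edges. Write $H=A\cup B$, where $A$ is the union of the small pieces and $B$ is the union of the rest. Then $B$ has at most $d/k$ pieces. Since $T$ is a maximizer and the number of pieces of $A$ cannot decrease,
$$c(B,R\cup T\cup Q)\le d/k+\tau|Q|\quad\text{for all }Q. \tag{4}$$

The *type* of a piece records it up to relabelling of the nodes outside $R\cup T$, with the entries of $T$ identified by position. A small piece has at most $k$ nodes outside $R\cup T$. Writing $\sigma=|R|+|T|$, the number of small types is at most
$$(1+bk(\sigma+k))^{k-1}+b\sigma^2\le J.$$

Classify the pairs $(H,T)$ by $s=|T|$, by $|V(H)\setminus R|$, and by the multiset of types in $A$. There are at most $(2d+1)^2(d+1)^J=e^{O(\ell J)}$ classes. By the triangle inequality for $\|\max_z|\cdot|\|_2$, it suffices to treat one class. From now on $G_z$ denotes the part belonging to that class.

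**Step 2: separating small and large pieces.** For a given $T$, the patterns $A$ with the prescribed types form one orbit $\mathcal A_T$ under the permutations fixing $R\cup T$ pointwise. Its size $n_A$ does not depend on $T$. For such an $A$ and a union $B$ of large pieces, put
$$O(A,B)=(V(A)\cap V(B))\setminus(R\cup T).$$
By symmetry, the coefficient of $(A\cup B,T)$ is the same for all $A\in\mathcal A_T$ with $O(A,B)=\emptyset$. Call it $b_{z,T}(B)$, and set it to zero if the pair is not in the class. Then
$$G_z=\sum_T\sum_{A\in\mathcal A_T}\sum_Bb_{z,T}(B)\,\mathbf 1_{O(A,B)=\emptyset}\,\chi_A\chi_B .$$

For fixed $B$, at least half of $\mathcal A_T$ has $O(A,B)=\emptyset$, because $8d^2/N\le1/2$. The norm $\|b_{z,T}\|_2$ does not depend on $T$. Therefore
$$n_A\sum_T\max_z\|b_{z,T}\|_2^2\le2. \tag{5}$$

Next we claim that
$$\mathbf 1_{O(A,B)=\emptyset}\,\chi_A\chi_B=\Big(\prod_{x\in O(A,B)}E_x\Big)(\chi_A\chi_B)=\sum_{U\subseteq O(A,B)}(-1)^{|U|}\Delta_U(\chi_A\chi_B). \tag{6}$$
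The second equality is the expansion of $\prod_x(I-\Delta_{\{x\}})$. For the first, suppose $O(A,B)\ne\emptyset$. If $A$ and $B$ had the same edges at every node of $O(A,B)$, connectivity would give a piece of $A$ and a piece of $B$ with the same edges. This is impossible, since one is small and the other is not. So some edge at a node of $O(A,B)$ belongs to just one of them, and averaging over it gives zero.

For $U$ disjoint from $R\cup T$, define
$$\psi_{T,U}=\sum_{A\in\mathcal A_T:\,U\subseteq V(A)}\chi_A,\qquad h_{z,T,U}=\sum_{B:\,U\subseteq V(B)}b_{z,T}(B)\chi_B .$$
The part of $G_z$ indexed by $T$ is fixed by $\Delta_T$. Hence (6) yields
$$G_z=\sum_{u=0}^{2d}(-1)^u\sum_{T,\;|U|=u}\Delta_{T\cup U}\big(\psi_{T,U}\,h_{z,T,U}\big). \tag{7}$$

**Step 3: one product.** Fix $T$ and $U$ with $|U|=u$, and drop these subscripts. Hölder's inequality gives
$$\mathbb E\big[\psi^2\max_zh_z^2\big]\le\|\psi\|_{2q/(q-2)}^2\;e^{2L/q}\max_z\|h_z\|_q^2 .$$
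Interpolating between the $2$-norm and (H1) gives $\|\psi\|_{2q/(q-2)}\le C^{4d/q}\|\psi\|_2$.

Each $h_z$ is $(R\cup T\cup U)$-symmetric. By (4), Lemma 2 applies with $c_0=d/k+\tau u$. Its numerical hypothesis holds because $(Kq)^\tau=N^{O(1/\ell)}$.

By (3), we have $\|\psi\|_2^2\le(4d/N)^un_A$ and $\|h_z\|_2^2\le(4d/N)^u\|b_{z,T}\|_2^2$. Sum over $T$ and the at most $N^u$ sets $U$, and use (5):
$$\sum_{T,\;|U|=u}\mathbb E\big[\psi_{T,U}^2\max_zh_{z,T,U}^2\big]\le8\,e^{(2L+Cd)/q}(Kq)^{d/k+\tau u}\Big(\frac{16d^2}N\Big)^u. \tag{8}$$

**Step 4: summation.** Take $\delta=1/(4d)$. All patterns in the class have the same number of nodes outside $R$, at most $2d$. Thus $\Lambda G_z=\lambda G_z$ for a scalar $\lambda\ge1/2$.

Apply $\Lambda$ to (7). For each $u$, use Lemma 3 with $t=s+u$. A set $S$ arises as $T\cup U$ in at most $(4d)^s$ ways, which costs that factor by Cauchy–Schwarz. Together with (8), this gives
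$$\big\|\max_z|G_z|\big\|_2\le C\Big[(128Ld^3)^s\,e^{(2L+Cd)/q}(Kq)^{d/k}\Big]^{1/2}\sum_{u\ge0}\Big(\frac{512Ld^4(Kq)^\tau}N\Big)^{u/2}.$$
The last sum is at most $2$. Since $s\le d/\tau$, we have $(128Ld^3)^s\le\exp(Cd\ell^3/\ln N)$. This proves the lemma. ∎

### C.4 The Fourier Weight of a Short Message

**Lemma 5.** *Fix $\beta>0$, and in this lemma write $\Phi=\Phi_\beta$. Suppose $\Phi$ exceeds a sufficiently large constant. Let $|R|=m+W$ and $L=\Phi^{-70}e^\Phi W\ln N$. Let $p_z$ be at most $e^L$ nonnegative $R$-symmetric functions with $\sum_zp_z\le1$. Then, omitting zero functions, for every $d\ge0$,*
$$w_d:=\sum_z\frac{\|p_z^{=d}\|_2^2}{\mathbb Ep_z}\le N^{W/\Phi}e^{(\beta-1/\Phi)d}.$$

*Proof.* Clearly $w_0\le1$. Also
$$\sum_dw_d=\sum_z\mathbb Ep_z^2/\mathbb Ep_z\le e^L. \tag{9}$$
This settles $d\ge2L/\beta$, so assume $1\le d<2L/\beta$. Taking $a=0$ in (1) gives $\ln W\le\beta\ell/\Phi\le\ell/2$. Hence $d,L\le\ln^2N$.

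Let $G_z=p_z^{=d}/\|p_z^{=d}\|_2$, or zero if the denominator vanishes. By Cauchy–Schwarz,
$$\|p_z^{=d}\|_2^2=(\mathbb E\,p_zG_z)^2\le\mathbb Ep_z\cdot\mathbb E\,p_zG_z^2.$$
Therefore $w_d\le\mathbb E\max_zG_z^2$. It remains to choose $q$ and $k$ in Lemma 4.

Define $a\ge0$ by $We^a\ln N=\max(d,W\ln N)$. The ratio $x=L/(We^a\ln N)$ is at least $\min(1,\beta/2)$. Let $q$ be the least even integer that is at least $\Phi^2x$, and put
$$k=\Big\lceil\frac{\ln(Kq)}{\beta-2/\Phi}\Big\rceil .$$
For large $\Phi$ we have $4\le q\le\ln^2N$ and $k\ge2$. Since $\ln(Kq)\le\Phi-a-68\ln\Phi+O(1)$, we also have
$$\beta k\le\Phi-a-60\ln\Phi. \tag{10}$$
Using $\Phi^2=O(\ell)$, the first three terms in Lemma 4 sum to at most
$$(\beta-2/\Phi)\,d+O\big((d+W\ln N)/\Phi^2\big).$$

To bound $J$, put $\mu=\ln(m+1+We^a)$. As $k=O(\sqrt\ell)$, we have $\ln J\le k(\mu+4\ln\ell)$. By (10), $\Phi-a>0$. The definition (1) then gives $\mu\le\beta\ell/(\Phi-a)$. Combining this with (10),
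$$\beta\ln J\le\beta\ell-60\beta\ell\,\frac{\ln\Phi}\Phi+4\Phi\ln\ell .$$

Let $\bar\Phi=2\sqrt{\beta\ell}\ge\Phi$. The function $(\ln x)/x$ is decreasing for $x\ge e$. So the subtracted term is at least $15\bar\Phi\ln\bar\Phi\ge5\bar\Phi\ln\ell$. Hence $\ln J\le\ell-\bar\Phi\ln\ell/\beta$, and $\ell J=O(\ln N/\Phi^2)$.

Altogether,
$$\ln w_d\le(\beta-2/\Phi)d+O\big((d+W\ln N)/\Phi^2\big),$$
which suffices for large $\Phi$. ∎

### C.5 Proof of Theorems 1(b) and 4, and of (2)

Fix the shared randomness. Let $v$ be the tuple of targets, and let $R$ consist of the targets and the named nodes. Let $p_{z,v}(X)$ be the probability of the message $z$, given $X$ and $v$. Because the sender's numbering is uniformly random, $p_{z,v}$ is $R$-symmetric and its mean does not depend on $v$.

Write $\Gamma F=\mathbb E[F(X)\mid Y]$. On one edge, this operator fixes constants and maps centred functions to centred functions with norm $\rho$. Its tensor power therefore preserves degree, and has norm at most $\rho^d$ in degree $d$.

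Compare the true law of $(v,z,Y)$ with the *independent law*, under which the three are independent with the same marginals. The density of the first with respect to the second is $\Gamma p_{z,v}(Y)/\mathbb Ep_{z,v}$. Its second moment $\Xi$ satisfies
$$\Xi\le\sum_de^{-\gamma d}w_d\le2\Phi N^{W/\Phi}\le N^{2W/\Phi},$$
by Lemma 5 with $\beta=\gamma$. By Cauchy–Schwarz, an event of probability $\alpha$ under the independent law has true probability at most $\sqrt{\Xi\alpha}$.

For $W=1$, a list of $n$ nodes contains the target with independent probability at most $2n/N$. This proves Theorem 4.

In general, the independent probability of at least $j$ correct guesses is at most
$$\alpha_j=2^W(2/N)^j.$$
Take $j=\lceil4W/\Phi\rceil$. Then $\Xi\le N^{j/2}$ and $\alpha_j\le N^{-j+o(j)}$. The true probability is thus at most $N^{-1/5}$. With fewer than $j$ correct guesses, the fraction correct is below $4/\Phi$. This proves Theorem 1(b).

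Equation (2) now follows when $\Phi\ge\Phi_0$. For smaller $\Phi$, use $\Xi\le e^L$ from (9). Accuracy $1/2$ requires at least $j=\lceil W/4\rceil$ correct guesses with probability at least $1/3$. Hence $e^L\alpha_j\ge1/9$, and $L=\Omega(W\ln N)$. ∎

### C.6 Proof of Theorem 2

Fix the shared randomness, and treat the private numberings as private randomness. Given $X,v,Y$, the probability of a transcript $z$ and an output tuple $y$ factors as $A_z(X,v)B_z(Y,y)$. Each factor is invariant under simultaneous relabelling of the unnamed nodes in its arguments.

Let $B_z(Y)=\sum_yB_z(Y,y)$. Let $B^*_z(Y,v)$ be the same sum restricted to outputs that agree with $v$ in at least $j$ places. Write $\bar A_z=\mathbb EA_z(X,v)$ and $\bar B_z=\mathbb EB_z(Y)$. Fix $v$ and define
$$p_z(X)=\bar B_z\,A_z(X,v),\qquad p'_z(Y)=\bar A_z\,B^*_z(Y,v).$$
Both are $R$-symmetric. We have $\sum_zA_z(X,v)B_z(Y)=1$ for all $X,v,Y$. Averaging over either graph gives $\sum_zp_z=1$ and $\sum_zp_z'\le1$.

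Also $\mathbb Ep_z=\bar A_z\bar B_z$. By symmetry, $\mathbb EB_z^*(Y,v)$ equals its average over $v$, so $\mathbb Ep'_z\le\alpha_j\bar A_z\bar B_z$. The probability of at least $j$ correct guesses is therefore
$$\sum_z\frac{\langle\Gamma p_z,p'_z\rangle}{\bar A_z\bar B_z}\le\sqrt{\alpha_j}\sum_z\frac{\langle\Gamma p_z,p_z'\rangle}{\sqrt{\mathbb Ep_z\,\mathbb Ep'_z}}\le\sqrt{\alpha_j}\sum_de^{-\gamma d/2}\sqrt{w_dw'_d}.$$
Here $w_d'$ is defined from the $p_z'$ as in Lemma 5, and zero terms are omitted.

Apply Lemma 5 to both graphs with $\beta=\gamma/2$, and write $\Phi=\Phi_{\gamma/2}$. The last sum is at most $2\Phi N^{W/\Phi}$. For $j=\lceil4W/\Phi\rceil$, the probability is again at most $N^{-1/5}$, and the theorem follows. ∎
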